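# Minimum Entropy Estimation with Many Unknown Symmetric Error Densities: adaptivity and its price

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider a smooth identifiable regression model whose $n$ independent observations fall into $m$ known cells, each with its own unknown symmetric error density. The estimator is a global minimizer of a weighted sum of cell entropies, computed from logistic kernel estimates based on symmetrized residuals. We prove that it is adaptive whenever $m/n\to0$, under a compactness condition on the densities which, for a single density, reduces to finite Fisher information. The entropy is slightly regularized, unless the errors have a bounded moment of some positive order. In the location model, over a class of compactly supported densities whose square roots have two derivatives in $L^2$, no estimator is uniformly adaptive unless $m/n\to0$. Over that class, with cell sizes $n_j$ and $m/n$ small enough, the minimax relative excess of the mean squared error over the Cramér–Rao bound has exact order $n^{-1}\sum_j n_j^{3/5}$, and minimum entropy attains it.

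**Key words:** Adaptive estimation, entropy, heteroscedasticity, incidental parameters, semi-parametric models

## 1 Introduction

Suppose that we observe

$$Y_i=\eta(\bar\theta,X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\eta$ is known, the design points $X_i$ are given and $\bar\theta\in\Theta\subset\mathbb R^p$ is unknown. The errors are independent. The density $f_i$ of $\varepsilon_i$ is symmetric about zero and absolutely continuous, with score $\psi_i=-f_i'/f_i$ and finite Fisher information $I_i=\int\psi_i^2f_i$. If the $f_i$ were known, the information matrix per observation would be

$$\mathbf M_n=\frac1n\sum_{i=1}^nI_i\,a_ia_i^\top,\qquad a_i=\nabla\eta(\bar\theta,X_i).$$

An estimator is *adaptive* if it attains the corresponding asymptotic bound without knowing them.

When all the $f_i$ are equal, adaptive estimators can be built from a preliminary estimator (Stone, 1975; Bickel, 1982; Manski, 1984). Pronzato, Thierry and Wolsztynski (2004), PTW in what follows, study a direct alternative: minimize an estimate of the entropy of the symmetrized residuals. In the location model they state consistency and convergence of the Hessian for a smooth density, and leave open the last step towards adaptivity. For a fixed number of replicated design points they propose to average the entropies computed at each point. See also Wolsztynski et al. (2005).

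Efficiency results for the related kernel likelihood estimators are given by Yuan and De Gooijer (2007) and by Liu and Mu (2026), for a common error density. The latter authors' theorem without a preliminary estimator assumes a density with at least seven derivatives.

We treat a larger problem, in which the observations are divided into $m$ known cells $C_1,\dots,C_m$ of sizes $n_1,\dots,n_m$ and the densities in different cells are unrelated. This is a problem of incidental parameters (Neyman and Scott, 1948), each of them infinite-dimensional. Many unknown variances or weights are considered by Carroll and Cline (1988) and Guerre and Wang (2026). Newey (1988) adapts, by a method of moments, to a symmetric conditional density in linear regression with i.i.d. pairs $(X_i,Y_i)$. We know of no earlier result that determines how many unrelated densities can be adapted to, or at what cost.

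Section 2 defines the criterion and gives finite-sample bounds for one cell. Section 3 finds the exact order of the loss of efficiency in the location model, over a class of smooth compactly supported densities (Theorem 1). Section 4 proves adaptivity in nonlinear regression when $m=o(n)$, under a compactness condition on the densities (Theorem 2), and shows that this range of $m$ cannot be enlarged. The case of bounded $m$ answers the question of PTW for their integral criteria, with a logistic kernel and errors having a moment of some positive order. We do not treat their leave-one-out criterion or data-driven bandwidths.

## 2 Minimizing entropy cell by cell

Let $K(y)=e^{-y}/(1+e^{-y})^2$ and $K_h=K(\cdot/h)/h$. Let $Z$ have density $K$ and be independent of the data. The convolution $q$ of $K_h$ with any probability measure satisfies

$$0<q\le 1/h,\qquad |q'|\le q/h,\qquad |q''|\le q/h^2,\qquad |q'''|\le 2q/h^3. \tag{2}$$

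Choose $h_r\in(0,1]$ and $\delta_r\in[0,1]$, $r\ge1$, with $\inf_r rh_r^3>0$. With residuals $e_i(\theta)=Y_i-\eta(\theta,X_i)$, put

$$\hat f^{j,\theta}(y)=\frac1{2n_j}\sum_{i\in C_j}\left\{K_{h_{n_j}}[y-e_i(\theta)]+K_{h_{n_j}}[y+e_i(\theta)]\right\}.$$

The estimator $\hat\theta^n$ is a measurable global minimizer of

$$\hat H_n(\theta)=\sum_{j=1}^m\frac{n_j}n H_{\delta_{n_j}}(\hat f^{j,\theta}),\qquad H_\delta(g)=\int[\delta\log\delta-(g+\delta)\log(g+\delta)]. \tag{3}$$

For $\delta=0$, $H_\delta$ is the Shannon entropy. In a replicated design, (3) is then criterion (5) of PTW. The logistic kernel and an additive constant $\delta$ are familiar from score estimation, see Schick (1987). The use of symmetry to avoid sample splitting goes back to Stone (1975).

The program of PTW starts from the convergence of $\hat H_n$. Here the cells may grow arbitrarily slowly, and for $\delta>0$ the errors may have infinite entropy. We work instead with a second derivative of the criterion, which resembles a Fisher information and can be controlled on the whole of $\Theta$.

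Let $\Theta$ be compact and $\bar\theta\in\operatorname{int}\Theta$. Write $u=\theta-\bar\theta$ and $t_i=t_i(\theta)=\eta(\theta,X_i)-\eta(\bar\theta,X_i)$. We assume that there are numbers $L_i\ge1$, constant within each cell, such that

$$|t_i(\theta)-t_i(\theta')|\le L_i|\theta-\theta'|,\qquad |t_i(\theta)-a_i^\top u|\le L_i|u|^2\qquad(\theta,\theta'\in\Theta). \tag{4}$$

In this section the constants $c,C$ depend only on $p$, $\operatorname{diam}\Theta$, $\inf_r rh_r^3$ and any indicated subscripts.

Fix a cell of size $r$, and write $h,\delta,L$ for its constants. If $\delta=0$, assume that its errors have a finite moment of some positive order. Let $\operatorname{Av}$ denote the average over the indices $i$ of the cell and over $\sigma=\pm1$. Put $\bar f=\operatorname{Av}f_i$ and $\bar I=\operatorname{Av}I_i$. We use three families of densities:

$$\hat q_i=K_h(\cdot-\varepsilon_i),\qquad q_i=K_h*f_i,\qquad \bar q_i=\bar q=K_h*\bar f .$$

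For $\theta\ne\bar\theta$ and $s\in[0,1]$, set $T=L|u|$ and $c_i=t_i/T\in[-1,1]$, and define

$$P(y)=\operatorname{Av}q_i(\sigma y+st_i),\qquad A_k(y)=\operatorname{Av}(\sigma c_i)^k\sigma q_i'(\sigma y+st_i),\qquad B_k=\frac{A_k}{\sqrt{P+\delta}}$$

for $k=0,1,2$, together with

$$B_3=\frac{\sqrt{P+\delta}-\sqrt\delta}h,\qquad \Gamma=\int(B_0B_2-B_1^2),\qquad G(s)=H_\delta(P).$$

A hat or a bar on these symbols means that $\hat q_i$ or $\bar q_i$ replaces $q_i$. Thus $\hat G(1)$ and $\hat G(0)$ are the cell's entropies in (3) at $\theta$ and $\bar\theta$. At $s=0$, put

$$\hat g=-\hat P'/(\hat P+\delta),\qquad \hat\psi_i=(K_h*\hat g)(\varepsilon_i).$$

**Lemma 1.** *For each of the three families, $G''(s)=T^2\Gamma$. Moreover $\bar G'(0)=0$ and $\hat G'(0)=-\operatorname{Av}t_i\hat\psi_i$.*

*Proof.* We have $\partial_yP=A_0$, $\partial_sP=TA_1$ and $\partial_s^2P=T^2\partial_yA_2$. Hence

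$$G'(s)=-T\int A_1\log(P+\delta),\qquad G''(s)=-T^2\int\left[\partial_yA_2\,\log(P+\delta)+\frac{A_1^2}{P+\delta}\right],$$

and integration by parts gives the first claim. These operations are legitimate because, by (2), all the functions differentiated are bounded by a multiple of $P$, the densities $P$ for different $s$ have bounded ratios, and $\int P|\log(P+\delta)|<\infty$.

At $s=0$, $\bar A_1=0$ since $\bar q'$ is odd. Also $\hat P$ is even, so $\hat G'(0)=-\operatorname{Av}t_i\int K_h'(y-\varepsilon_i)\log[\hat P(y)+\delta]dy$. Integrate by parts again. ∎

Two elementary facts will be used repeatedly. First, if $|A|\le\lambda x$ and $|A^*|\le\lambda x^*$ with $x,x^*\ge0$, then, with $0/0=0$,

$$\left(\frac A{\sqrt x}-\frac{A^*}{\sqrt{x^*}}\right)^2\le2\,\frac{(A-A^*)^2+\lambda^2(x-x^*)^2}{\max(x,x^*)}. \tag{5}$$

Indeed, for $x\ge x^*$ the difference is at most $[|A-A^*|+\lambda\sqrt{x^*}(\sqrt x-\sqrt{x^*})]/\sqrt x$ in absolute value.

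Second, the function $(A,P)\mapsto(|A|-\lambda P)_+^2/P$ is convex. Put $\tau_i(\lambda)=\int\psi_i^2\,1\{|\psi_i|>\lambda\}f_i$. Jensen's inequality gives, for $k\le2$ and $\lambda\ge0$,

$$\int\frac{(|A_k|-\lambda P)_+^2}P\le\operatorname{Av}\tau_i(\lambda),\qquad\text{in particular}\quad\|B_k\|_2^2\le\bar I . \tag{6}$$

The same holds with bars.

Now define

$$d=\sup_{\theta,s}\int P\min\left\{r,\frac1{h(P+\delta)}\right\},\qquad \rho=\frac{d+\log^2(2rL)}{rh^2},\qquad \Xi=\sup_{\theta,s}\max_{k\le3}\|\hat B_k-B_k\|_2 .$$

**Lemma 2.** *For every $l\ge1$, $(\mathrm E\,\Xi^l)^{1/l}\le C_l\sqrt\rho$. Moreover $\sup_{\theta,s}|\hat\Gamma-\Gamma|\le4\Xi\sqrt{\bar I}+2\Xi^2$.*

*Proof.* The second claim follows from (6). For the first we use the following consequence of Talagrand's inequality (Klein and Rio, 2005, Theorem 1.1). Let $\xi_i$ be independent elements of a separable Hilbert space, with $\|\xi_i\|\le1$, $\sum\mathrm E\|\xi_i\|^2\le d$, and $\sum\mathrm E(\xi_i,\phi)^2\le1$ for every unit vector $\phi$. Then

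$$\Pr\left\{\Big\|\sum(\xi_i-\mathrm E\xi_i)\Big\|^2>C(d+x^2)\right\}\le e^{-x},\qquad x\ge1. \tag{7}$$

Fix $(\theta,s)$. Let $\mathcal D=\{y:P+\delta\ge1/(rh)\}$, and take the space $L^2(\mathcal D,dy/[r(P+\delta)])$. The densities $\pi_i(y)=\frac12\sum_\sigma\hat q_i(\sigma y+st_i)$ satisfy $\pi_i\le1/h$ and $\sum\mathrm E\pi_i=rP$. Each of $r\hat P$ and $rh\hat A_k$ is a sum of independent terms $\xi_i$ with $|\xi_i|\le\pi_i$. Hence

$$\|\xi_i\|^2\le h\int\pi_i^2\le1,\qquad\sum\mathrm E\|\xi_i\|^2\le\int_{\mathcal D}\frac P{h(P+\delta)}\le d,\qquad\sum\mathrm E(\xi_i,\phi)^2\le\int_{\mathcal D}\frac{rP\,\phi^2}{r^2(P+\delta)^2}\le1 .$$

By (7), and (5) with $\lambda=1/h$, we get $\int_{\mathcal D}(\hat B_k-B_k)^2\le C(d+x^2)/(rh^2)$ for all $k\le3$, with probability at least $1-4e^{-x}$.

Outside $\mathcal D$ we use $(\hat B_k-B_k)^2\le2(\hat P+P)/h^2$. The variable $r\int_{\mathcal D^c}\hat P$ is a sum of independent $[0,1]$-valued terms, with mean $r\int_{\mathcal D^c}P\le d$. By Bernstein's inequality it is at most $C(d+x)$ with probability at least $1-e^{-x}$. Therefore

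$$\Pr\left\{\max_k\|\hat B_k-B_k\|_2^2>C(d+x^2)/(rh^2)\right\}\le5e^{-x}. \tag{8}$$

It remains to take the supremum. The functions depend on $(\theta,s)$ only through the vector $v=(c_i,st_i)_i$. Let $\epsilon=h/\sqrt r$. By (2), a change of at most $C\epsilon$ in each coordinate of $v$ changes $P$ by at most $C\epsilon P/h$ and $A_k$ by at most $C\epsilon P/h^2$. By (5) it changes $B_k$ by at most $C\epsilon/h^2=C/\sqrt{rh^2}$ in $L^2$. The same is true with hats.

On $|u|\ge\epsilon/L$, each coordinate of $v$ is Lipschitz in $(\theta,s)$ with constant $CL/\epsilon$. On $|u|<\epsilon/L$, we have $|st_i|\le\epsilon$, and by (4) $c_i$ is within $\epsilon$ of $a_i^\top u/(L|u|)$, a 1-Lipschitz function of $u/|u|$. So the vectors $v$ have a $C\epsilon$-net with at most $(CL/\epsilon^2)^{p+1}$ elements. The logarithm of this number is at most $C\log(2rL)$. A union bound in (8) and integration over $x$ finish the proof. ∎

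The next lemma compares the first derivative with the true score. Put $J=\int\bar q'^2/(\bar q+\delta)$, so that $J\le\bar I$ by (6).

**Lemma 3.** *Conditionally on $|\varepsilon_1|,\dots,|\varepsilon_n|$, the pairs $(\hat\psi_i,\psi_i(\varepsilon_i))$ are fixed vectors multiplied by independent uniform signs. Moreover*

$$\operatorname{Av}\hat\psi_i^2\le(\sqrt{\bar I}+\Xi)^2,\qquad\operatorname{Av}\mathrm E[\hat\psi_i-\psi_i(\varepsilon_i)]^2\le C\rho+2(\bar I-J).$$

*Proof.* Take $s=0$, so that $P=\bar q$. The functions $\psi_i$ and $K_h*\hat g$ are odd, and $\hat g$ depends only on the absolute values of the errors. This proves the first claim.

For any bounded odd function $\phi$, Jensen's inequality gives $\operatorname{Av}(K_h*\phi)^2(\varepsilon_i)\le\int\phi^2\hat P$. Taking $\phi=\hat g$ gives $\operatorname{Av}\hat\psi_i^2\le\|\hat B_0\|_2^2$, which is the first bound.

Let $g=-\bar q'/(\bar q+\delta)$. Since $|hg|\le1$ and

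$$(\hat g-g)\sqrt{\hat P+\delta}=-(\hat B_0-B_0)-hg\,(\hat B_3-B_3),$$

taking $\phi=\hat g-g$ gives $\operatorname{Av}[\hat\psi_i-(K_h*g)(\varepsilon_i)]^2\le4\Xi^2$. Finally,

$$\operatorname{Av}\mathrm E[(K_h*g-\psi_i)(\varepsilon_i)]^2\le\operatorname{Av}\mathrm E[g(\varepsilon_i+hZ)-\psi_i(\varepsilon_i)]^2=\int g^2\bar q-2J+\bar I\le\bar I-J.\qquad∎$$

**Lemma 4.** *Always $\bar G(1)\ge\bar G(0)$. If $L\operatorname{diam}\Theta\le R/2$ and $\int_{|y|>R/2}\bar q\le1/6$, then $\bar G(1)-\bar G(0)\ge c_R\operatorname{Av}t_i^2$, with $c_R>0$.*

*Proof.* Write $q_\pm=\bar q(\cdot\pm t_i)$. The functional $H_\delta$ is concave and translation invariant, and its integrand has second derivative $-1/(g+\delta)$. Hence

$$\bar G(1)-\bar G(0)\ge\operatorname{Av}\left[H_\delta\Big(\frac{q_++q_-}2\Big)-\frac{H_\delta(q_+)+H_\delta(q_-)}2\right]\ge\operatorname{Av}\int\frac{(q_+-q_-)^2}{8(q_++q_-+\delta)} .$$

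Let $\chi(y)=\sin(y/R)\,1\{|y|\le\pi R\}$. For $|z|\le R/2$,

$$\int\chi'(y+z)\bar q(y)dy\ge\left(\tfrac56\cos1-\tfrac16\right)/R\ge1/(4R).$$

Integrating over $|z|\le|t_i|$ gives $\int_{|y|\le\pi R}|q_+-q_-|\ge|t_i|/(2R)$. The Cauchy–Schwarz inequality yields the claim with $1/c_R=32R^2(2+2\pi R)$. ∎

From now on a cell quantity such as $r$, $\rho$ or $J$ is viewed as a function of $i$ through the cell containing $i$. We write

$$\langle z\rangle=\frac1n\sum_{i=1}^nL_i^2z_i,\qquad\Delta_n(\theta)=\sum_{j=1}^m\frac{n_j}n[\bar G_j(1)-\bar G_j(0)].$$

## 3 The price of adaptation in the location model

Let $\eta(\theta,x)=\theta\in\mathbb R$, and let the errors in cell $j$ have a common density $f^j$. Denote by $\mathcal F_\Lambda$ the class of symmetric densities $f$ supported in $[-\Lambda,\Lambda]$ with $\sqrt f\in W^{2,2}(\mathbb R)$ and $\|(\sqrt f)''\|_2\le\Lambda$. On this class the Fisher information lies between $\Lambda^{-2}$ and $4\Lambda$. Put

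$$\mathcal I=\sum_{i=1}^nI_i,\qquad\kappa_n=\frac1n\sum_{j=1}^mn_j^{3/5},\qquad\text{so that}\quad\frac mn\le\kappa_n\le\Big(\frac mn\Big)^{2/5}.$$

**Theorem 1.** *There is an absolute constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, the following holds for all $m$ and all cell sizes, with $c,C,\kappa_0>0$ depending only on $\Lambda$.*

*(i) Take $\delta_r=0$ and $h_r=r^{-1/5}$. Let $\hat\theta^n$ be the smallest minimizer of (3) on $[\min Y_i-1,\max Y_i+1]$. If $\kappa_n\le\kappa_0$, then for all $\bar\theta$ and all $f^1,\dots,f^m\in\mathcal F_\Lambda$,*

$$\mathcal I\;\mathrm E(\hat\theta^n-\bar\theta)^2\le1+C\kappa_n .$$

*(ii) For every estimator $\tilde\theta$ and every $a>0$,*

$$\sup_{|\bar\theta|\le a,\ f^1,\dots,f^m\in\mathcal F_\Lambda}\mathcal I\;\mathrm E\min\{(\tilde\theta-\bar\theta)^2,4a^2\}\ge1+c\kappa_n-\frac C{na^2}.$$

Letting $a\to\infty$ shows that, for $\kappa_n\le\kappa_0$, the minimax relative excess over the Cramér–Rao bound is of exact order $\kappa_n$. For cells of equal size this is $(m/n)^{2/5}$. For a single sample, higher-order losses of other estimators are studied by Mammen and Park (1997). Dalalyan et al. (2006) treat the analogous question for a shift in Gaussian white noise.

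*Proof of (i).* The search interval lies in $\Theta=[\bar\theta-\Lambda-1,\bar\theta+\Lambda+1]$. We apply Section 2 to this set with $L=1$. Here $q_i=\bar q$ and $\bar\Gamma=\Gamma$. Since $d\le C/h+r\Pr(h|Z|>1)\le C/h$, we have $\rho\le Cr^{-2/5}$. Note that $\langle r^{-2/5}\rangle=\kappa_n$.

*Information lost by smoothing.* We claim that $\bar I-J\le Ch^2=Cr^{-2/5}$. Let $\varphi$ be the square root of the cell's density, $\beta=K_h*\varphi$ and $W=y+hZ$. Then

$$\bar I-J=4\int\min_z\mathrm E[\varphi'(W)-z\varphi(W)]^2dy .$$

Choose $z=\beta'(y)/\beta(y)$, so that $|z|\le1/h$ and the bracket has mean zero. The logistic law is log-concave, so it satisfies a Poincaré inequality $\operatorname{Var}\phi(Z)\le C\,\mathrm E\phi'(Z)^2$ (Bobkov, 1999). Thus

$$\operatorname{Var}\varphi'(W)\le Ch^2\mathrm E\varphi''(W)^2,\qquad\operatorname{Var}\varphi(W)\le Ch^2[\beta'(y)^2+\operatorname{Var}\varphi'(W)].$$

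It follows that $\bar I-J\le Ch^2(\|\varphi''\|_2^2+\int\beta'^4/\beta^2)$. Integration by parts, as in Lions and Villani (1995), gives $\int\beta'^4/\beta^2=3\int\beta'^2\beta''/\beta$. The boundary terms vanish because $|\beta'|\le\beta/h$. By Cauchy–Schwarz, $\int\beta'^4/\beta^2\le9\|\beta''\|_2^2\le9\Lambda^2$, which proves the claim.

Put $U=\sum\hat\psi_i$ and $V=\sum\psi_i(\varepsilon_i)$, and write $\|\cdot\|_{(l)}$ for the $L^l$ norm of a random variable. Lemmas 2 and 3 and Khintchine's inequality give

$$\mathrm E(U-V)^2\le Cn\kappa_n,\qquad\|U\|_{(l)}\le C_l\sqrt n. \tag{9}$$

*Localization.* Write $Q(u)=\hat H_n(\bar\theta+u)$, $\Delta(u)=\Delta_n(\bar\theta+u)$ and $\hat u=\hat\theta^n-\bar\theta$. By Lemma 1, $Q'(0)=-U/n$, $\Delta'(0)=0$, $\Delta''(0)=\langle J\rangle$, and

$$\sup_u|Q''-\Delta''|\le D:=\Big\langle\sup_{\theta,s}|\hat\Gamma-\Gamma|\Big\rangle .$$

Lemma 4 applies to all cells with one $R$ depending on $\Lambda$, so $\Delta(u)\ge c_1u^2$.

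The variable $D$ is a sum of independent cell contributions, whose $L^l$ norms are at most $C_ln_j^{4/5}/n$ by Lemma 2. The Minkowski and Marcinkiewicz–Zygmund inequalities give, for $l\ge2$,

$$\|D\|_{(l)}\le C_l\sqrt{\kappa_n},\qquad\|D-\mathrm ED\|_{(l)}\le\frac{C_l}n\Big(\sum_jn_j^{8/5}\Big)^{1/2}\le C_ln^{-1/5}. \tag{10}$$

Choose $\kappa_0$ so that $\mathrm ED\le c_1/2$. Let $\Omega$ be the event that $D\le c_1$, that $|U|<c_1n/2$, and that the errors do not all have the same sign. By (9) and (10) with $l=20$, $\Pr(\Omega^c)\le Cn^{-4}$.

On $\Omega$ the search interval contains $[\bar\theta-1,\bar\theta+1]$, and $Q(u)-Q(0)\ge-uU/n+c_1u^2/2$. Hence $|\hat u|\le2|U|/(c_1n)<1$ and $Q'(\hat u)=0$.

*Expansion.* On $\Omega$ we have $U=n\hat uQ''(u^*)$ for some $|u^*|\le|\hat u|$. Therefore

$$\mathcal I\hat u-V=U-V+n\hat u\,[\mathcal I/n-Q''(u^*)].$$

In each cell, $\Gamma=\int(A_0^2-A_1^2)/P$ is an even function of the scalar $su$. By (2) its second derivative is at most $C/h^4$ in absolute value. Also $\langle h^{-4}\rangle\le n\langle r^{-1/5}\rangle\le n\sqrt{\kappa_n}$. Thus

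$$|\mathcal I/n-Q''(u^*)|\le\langle\bar I-J\rangle+|\Delta''(0)-\Delta''(u^*)|+D\le C\kappa_n+Cn\hat u^2\sqrt{\kappa_n}+D .$$

Using $|\hat u|\le C|U|/n$, (9) and (10), we obtain $\mathrm E[(\mathcal I\hat u-V)^21_\Omega]\le Cn\kappa_n$. On $\Omega^c$ use $|\mathcal I\hat u-V|\le Cn+|U|+|U-V|$ and $n\kappa_n\ge1$. Altogether,

$$\mathrm E(\mathcal I\hat u-V)^2\le Cn\kappa_n .$$

The estimator is translation equivariant and locally bounded, and the joint density is $C^1$ with compact support. Differentiating $\mathrm E_\theta\hat\theta^n=\theta+\text{const}$ gives $\mathrm E(\hat uV)=1$. Since $\mathrm EV^2=\mathcal I$,

$$\mathcal I\,\mathrm E\hat u^2=1+\mathrm E(\mathcal I\hat u-V)^2/\mathcal I\le1+C\kappa_n.\qquad∎$$

*Proof of (ii).* We draw the densities at random, a standard device for incidental parameters (see Bickel and Klaassen, 1986), using a hypercube as in Assouad (1983).

Fix a smooth even function $\varphi_0$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Fix a smooth nonzero $w$ supported in $(0,1)$, with $\int w=0$ and $|w|\le1/4$. For a cell of size $r$, let $N=\lceil r^{1/5}\rceil$ and

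$$\varphi_\zeta(y)=\varphi_0(y)+N^{-2}\sum_{k=1}^N\zeta_k\,w(N|y|-k+1),\qquad f_\zeta=\varphi_\zeta^2\Big/\int\varphi_\zeta^2,\qquad\zeta\in\{-1,1\}^N.$$

Neither $\int\varphi_\zeta^2\in[2,5]$ nor the Fisher information $I$ of $f_\zeta$ depends on $\zeta$. All the $f_\zeta$ lie in $\mathcal F_{\Lambda_0}$ for an absolute $\Lambda_0$. Draw $\zeta$ uniformly, independently in each cell.

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$ be the errors of one cell. The location score of their mixture density is $\mathrm E[\sum\psi_\zeta(\varepsilon_i)\mid\varepsilon]$. Its Fisher information is therefore

$$rI-\mathrm E\operatorname{Var}\Big[\sum_i\psi_\zeta(\varepsilon_i)\,\Big|\,\varepsilon\Big]=rI-r\,\mathrm E\operatorname{Var}[\psi_\zeta(\varepsilon_1)\mid\varepsilon]. \tag{11}$$

The cross terms vanish because $\psi_\zeta$ is odd and the signs of the errors are independent of $(\zeta,|\varepsilon_1|,\dots,|\varepsilon_r|)$.

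Consider the contribution of the event $k-1<N|\varepsilon_1|<k$ to the last expectation. Conditioning also on the coordinates of $\zeta$ other than $\zeta_k$ can only decrease it. Two equally likely densities $f_\pm$ remain, with scores $\psi_\pm$ that agree outside this range of $\varepsilon_1$. The contribution is then at least

$$\frac14\int\min(f_+^{\otimes r},f_-^{\otimes r})\,(\psi_+-\psi_-)^2(y_1).$$

Since $\|\sqrt{f_+}-\sqrt{f_-}\|_2^2\le N^{-5}/4\le1/(4r)$, the Hellinger affinity of the $(r-1)$-fold products is at least $7/8$. The integral of their minimum is thus at least $(7/8)^2/2>1/3$. On the range considered, $f_\pm\ge1/10$ and $|\psi_+-\psi_-|(y)\ge4|w'(N|y|-k+1)|/N$. So each $k$ contributes at least $cN^{-3}$, and (11) is at most $rI-cr^{3/5}$.

The mixture model for all $n$ observations has information at most $\mathcal I-cn\kappa_n$. Give $\bar\theta$ the prior density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$, whose information is $\pi^2/a^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes quadratic risk of any estimator is at least $(\mathcal I-cn\kappa_n+\pi^2/a^2)^{-1}$.

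Apply this to the projection of $\tilde\theta$ on $[-a,a]$, whose squared error is at most $\min\{(\tilde\theta-\bar\theta)^2,4a^2\}$. The result follows from $\mathcal I\asymp n$ and $(1-x)^{-1}\ge1+x$ for $x<1$. ∎

## 4 Adaptive estimation in nonlinear regression with many densities

We return to (1) and drop the conditions of compact support and second-order smoothness on the densities. The compact set $\Theta$ is fixed. The design, the cells, the densities and $\bar\theta$ may depend on $n$, with $\bar\theta$ staying in a compact subset of $\operatorname{int}\Theta$. Write

$$\|g\|_W=\|g\|_1+\|g'\|_1,\qquad\omega_i(v)=\sup_{|z|\le v}\|f_i(\cdot+z)-f_i\|_W .$$

We make four assumptions.

**(R)** Condition (4) holds with $n^{-1}\sum L_i^4=O(1)$. For some $c_0>0$ and all large $n$, $n^{-1}\sum t_i^2(\theta)\ge c_0|u|^2$ on $\Theta$.

**(F)** $\lim_{\lambda\to\infty}\limsup_n\big\langle\Pr(|\varepsilon_i|>\lambda)+\tau_i(\lambda)+\omega_i(1/\lambda)\big\rangle=0$.

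**(H)** The cells are asymptotically homogeneous: $\langle\|f_i-\bar f\|_1\rangle\to0$.

**(T)** $h_r\to0$ and $\delta_r\to0$, and one of the following holds:

- (T1) $\delta_r>0$ for all $r$, and $rh_r^3\delta_r\to\infty$.
- (T2) $\delta_r\equiv0$, and for some $\nu>0$, $\langle\mathrm E|\varepsilon_i|^\nu\rangle=O(1)$ and $rh_r^{3+2/\nu}\to\infty$.

Condition (H) is trivial if each cell has one density. The choice $h_r=\delta_r=r^{-1/5}$ always satisfies (T1).

Given (R), condition (F) holds when all the $f_i$ equal one fixed density with finite information, by dominated convergence and continuity of translations in $L^1$. It holds more generally when the $\sqrt{f_i}$ stay in a compact subset of $W^{1,2}(\mathbb R)$. Indeed the $f_i$ and $f_i'$ then stay in compact subsets of $L^1$, and Dini's theorem applies to the bound $\tau_i(\lambda)\le4\int[2|(\sqrt{f_i})'|-\lambda\sqrt{f_i}/2]_+^2$.

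**Theorem 2.** *Assume (R), (F), (H), (T) and $m/n\to0$. Let $\hat\theta^n$ minimize (3) over $\Theta$, and put $S_n=n^{-1/2}\sum a_i\psi_i(\varepsilon_i)$. Then for large $n$ the eigenvalues of $\mathbf M_n$ are bounded away from zero and infinity, and*

$$\sqrt n(\hat\theta^n-\bar\theta)=\mathbf M_n^{-1}S_n+o_p(1),\qquad\sqrt n\,\mathbf M_n^{1/2}(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\mathcal N(0,\mathbf I_p).$$

*Moreover $2n[\hat H_n(\bar\theta)-\hat H_n(\hat\theta^n)]\xrightarrow{\rm d}\chi^2_p$.*

No rate is required of $m/n$. The last statement gives confidence regions without a separate estimate of the information. The proof needs one more lemma.

**Lemma 5.** *Under the assumptions of Theorem 2, for every sequence $v_n\downarrow0$, the following quantities tend to zero:*

$$\langle\rho\rangle,\qquad\langle|J-I_i|\rangle,\qquad\Big\langle\sup_{\theta,s}|\Gamma-\bar\Gamma|\Big\rangle,\qquad\Big\langle\sup_{0<|u|\le v_n,\ s}|\bar\Gamma-J\operatorname{Av}c_i^2|\Big\rangle .$$

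*Proof.* By (F) and $I_i\le\lambda^2+\tau_i(\lambda)$, we have $\langle I_i\rangle=O(1)$. At most $r_0m$ observations lie in cells of size at most $r_0$. For fixed $r_0$, Hölder's inequality therefore gives

$$\langle L\,1\{r\le r_0\}\rangle\le C(r_0m/n)^{1/4}\to0. \tag{12}$$

Under (T1), $d\le1/(h\delta)$, and we put $\mu=0$. Under (T2), put $\mu=\operatorname{Av}\mathrm E|\varepsilon_i|^\nu$. Splitting the integral defining $d$ at $|y|=x+L\operatorname{diam}\Theta$ gives

$$d\le C(x+L)/h+Crx^{-\nu}(1+\mu),$$

and we take $x=(rh)^{1/(1+\nu)}$. In both cases (T) yields $\rho\le\alpha_r(L+\mu)$ for a sequence $\alpha_r\to0$. Since $d\le r$, we also have $\rho\le C_{r_0}L$ when $r\le r_0$. With (12), this proves $\langle\rho\rangle\to0$.

We next show that

$$\Big\langle\|q_i-f_i\|_W+\|q_i-\bar q\|_W+\omega_i(Lv_n)+\int\min(f_i,\delta)\Big\rangle\to0. \tag{13}$$

Since $\|f_i'\|_1\le\sqrt{I_i}$, for all $b,v>0$ we have

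$$\|K_b*f_i-f_i\|_W\le\omega_i(v)+2(1+\sqrt{I_i})\Pr(b|Z|>v).$$

Taking $b=h$ and using (12), (F) and Cauchy–Schwarz handles the first term of (13). The same inequality gives $\lim_{b\to0}\limsup_n\langle\|K_b*f_i-f_i\|_W\rangle=0$. As $\|K_b*(f_i-\bar f)\|_W\le(1+1/b)\|f_i-\bar f\|_1$, condition (H) implies $\langle\|f_i-\bar f\|_W\rangle\to0$, which handles the second term. The last two terms are respectively at most

$$\omega_i(v)+2(1+\sqrt{I_i})1\{L>v/v_n\}\qquad\text{and}\qquad2\lambda\delta+\Pr(|\varepsilon_i|>\lambda).$$

Letting $n\to\infty$, and then $v\to0$ and $\lambda\to\infty$, proves (13).

We now pass from $L^1$ distances to information. Let $\lambda\ge1$, and let two pairs $(A,P)$ and $(A^*,P^*)$ each satisfy $\int(|A|-\lambda P)_+^2/P\le\tau$. Truncate $A$ at $\pm\lambda P$ and $A^*$ at $\pm\lambda P^*$. The truncated functions differ by at most $|A-A^*|+\lambda|P-P^*|$, so (5) gives

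$$\left\|\frac A{\sqrt{P+\delta}}-\frac{A^*}{\sqrt{P^*+\delta}}\right\|_2^2\le C\lambda^2(\|A-A^*\|_1+\|P-P^*\|_1)+C\tau. \tag{14}$$

We apply (14), with $\tau$ supplied by (6) and $\tau_i(\lambda)$, to three comparisons.

- Compare $(\bar q',\bar q)$ with $(f_i',f_i)$. The $L^1$ distance is $\|\bar q-f_i\|_W$. Note also that
$$\|f_i'/\sqrt{f_i+\delta}-f_i'/\sqrt{f_i}\|_2^2\le\lambda^2\int\min(f_i,\delta)+\tau_i(\lambda).$$
- Compare $(A_k,P)$ with $(\bar A_k,\bar P)$. The distance is at most $\operatorname{Av}\|q_i-\bar q\|_W$, for all $\theta$ and $s$.
- Compare $(\bar A_k,\bar P)$ with $(\gamma_k\bar q',\bar q)$, where $(\gamma_0,\gamma_1,\gamma_2)=(1,0,\operatorname{Av}c_i^2)$. As $\bar q$ is even, $\bar A_k(y)=\operatorname{Av}(\sigma c_i)^k\bar q'(y+\sigma st_i)$. So the distance is at most $\operatorname{Av}\omega_i(Lv_n)$ when $|u|\le v_n$.

Let $n\to\infty$ and then $\lambda\to\infty$. By (13) and (F), in each comparison the supremum of the squared $L^2$ distance has average $\langle\cdot\rangle$ tending to zero. The squared $L^2$ norms involved are at most $\bar I+I_i$, whose average is bounded. Cauchy–Schwarz gives the three remaining claims. ∎

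*Proof of Theorem 2.* We study in turn the deterministic part of the criterion, its random part and its minimizer.

A) Call a cell bad if it violates the conditions of Lemma 4. Then

$$\langle1_{\rm bad}\rangle\le\langle1\{2L\operatorname{diam}\Theta>R\}\rangle+6\langle\Pr(|\varepsilon_i|+|Z|>R/2)\rangle .$$

By (R) and (F), we can fix $R$ so that this is at most $c_0/2$ for large $n$. Since $t_i^2\le L_i^2|u|^2$, Lemma 4 gives

$$\Delta_n(\theta)\ge\tfrac12c_Rc_0|u|^2\qquad\text{for all }\theta\in\Theta. \tag{15}$$

By Lemma 1, $\Delta_n(\theta)=|u|^2\langle\int_0^1(1-s)\bar\Gamma\,ds\rangle$. Lemma 5 and (4) then give, uniformly in $|u|\le v_n$,

$$\Delta_n(\theta)=\frac1{2n}\sum I_it_i^2+o(|u|^2)=\tfrac12u^\top\mathbf M_nu+o(|u|^2). \tag{16}$$

The eigenvalues of $\mathbf M_n$ are at most $\langle I_i\rangle$. They are bounded away from zero by (15) and (16).

B) Lemmas 2 and 5 give $\mathrm E\langle\sup_{\theta,s}|\hat\Gamma-\bar\Gamma|\rangle\to0$. By Lemma 1, uniformly on $\Theta$,

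$$n[\hat H_n(\theta)-\hat H_n(\bar\theta)]=-\sum t_i\hat\psi_i+n\Delta_n(\theta)+o_p(1)\,n|u|^2 .$$

By the sign property in Lemma 3, and by Lemma 5,

$$\mathrm E\Big|n^{-1/2}\sum a_i\hat\psi_i-S_n\Big|^2\le\langle C\rho+2(\bar I-J)\rangle\to0 .$$

Lemma 3 also gives $\langle\hat\psi_i^2\rangle=O_p(1)$.

To handle $\sum(t_i-a_i^\top u)\hat\psi_i$, take an $n^{-2}$-net of $\Theta$ with $O(n^{2p})$ points. Conditionally on the $|\varepsilon_i|$, Hoeffding's inequality and (4) bound this sum in absolute value by $C|u|^2(n\langle\hat\psi_i^2\rangle\log n)^{1/2}$ at all points of the net, with probability tending to one. Moving to the nearest point of the net changes the sum by at most $2n^{-2}\sum L_i|\hat\psi_i|=O_p(1/n)$. Thus, uniformly on $\Theta$,

$$n[\hat H_n(\theta)-\hat H_n(\bar\theta)]=-\sqrt n\,u^\top S_n+n\Delta_n(\theta)+o_p(1)(1+n|u|^2). \tag{17}$$

C) The left side of (17) is nonpositive at $\hat\theta^n$, and $S_n=O_p(1)$. By (15), $\hat z=\sqrt n(\hat\theta^n-\bar\theta)=O_p(1)$.

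Put $z^*=\mathbf M_n^{-1}S_n$. By (16), uniformly for bounded $z=\sqrt n\,u$, expression (17) equals

$$\tfrac12(z-z^*)^\top\mathbf M_n(z-z^*)-\tfrac12S_n^\top\mathbf M_n^{-1}S_n+o_p(1).$$

With probability tending to one, $\bar\theta+z^*/\sqrt n\in\Theta$. Comparing the values at $\hat z$ and $z^*$ gives $\hat z-z^*=o_p(1)$ and

$$2n[\hat H_n(\bar\theta)-\hat H_n(\hat\theta^n)]=S_n^\top\mathbf M_n^{-1}S_n+o_p(1).$$

Finally $\max|a_i|\le\max L_i=O(n^{1/4})$, so the Lindeberg sum of $S_n$ at level $\epsilon$ is at most $\langle\tau_i(c\epsilon n^{1/4})\rangle$. This tends to zero by (F). Hence $\mathbf M_n^{-1/2}S_n\xrightarrow{\rm d}\mathcal N(0,\mathbf I_p)$. ∎

*Example 1.* Take the model $\eta(\theta,x)=\theta_1\exp(-\theta_2x)$ of PTW, with fixed $\bar\theta$ and $\bar\theta_1\ne0$. Use $m\to\infty$ equally spaced points in $[1,2]$, each replicated $r$ times. At each point let the errors be normal, bi-exponential or Cauchy, with any scale in $[1/10,10]$, the choice being arbitrary and unknown. With $h_r=\delta_r=r^{-1/5}$, the estimator is adaptive as soon as $r\to\infty$, for instance when $r\sim\log\log m$.

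The two theorems together locate the limit of adaptation.

**Corollary 1.** *In the location model of Section 3, fix $\Lambda\ge\Lambda_0$ and a sequence of partitions into cells. There is an estimator with $\sqrt{\mathcal I}(\tilde\theta-\bar\theta)\xrightarrow{\rm d}\mathcal N(0,1)$ along all sequences $\bar\theta\in[-1,1]$, $f^1,\dots,f^m\in\mathcal F_\Lambda$, if and only if $m/n\to0$.*

*Proof.* The square roots of the densities in $\mathcal F_\Lambda$ form a compact subset of $W^{1,2}$, by Rellich's theorem. So Theorem 2 with $\Theta=[-2,2]$ gives sufficiency.

Conversely, suppose such an estimator exists, and take $a=x/\sqrt n$ in Theorem 1(ii). The normalized loss is at most $\min\{\mathcal I(\tilde\theta-\bar\theta)^2,16\Lambda x^2\}$, which is bounded. The left side therefore has upper limit at most 1. Hence $\limsup\kappa_n\le C/x^2$ for every $x>0$, and $m/n\le\kappa_n\to0$. ∎

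Theorem 2 does not require replications, because the design points in a cell need not coincide. For a random design the cells can be chosen with no knowledge of how the error law varies.

**Corollary 2.** *Let $(X_i,Y_i)$ be i.i.d. from (1), with $X\in\mathbb R^k$ and fixed $\bar\theta\in\operatorname{int}\Theta$. Given $X=x$, let the error have a symmetric density $f_x$, measurable in $x$, with Fisher information $I(x)$. Assume that:*

- *the inequalities (4) hold at $x$ with constant $\ell(x)=C(1+|x|)^\gamma$, for some $C\ge1$ and $\gamma\ge0$;*
- *$\mathrm E\,\ell(X)^4<\infty$ and $\mathrm E\,\ell(X)^2I(X)<\infty$;*
- *$\mathrm E[\eta(\theta,X)-\eta(\bar\theta,X)]^2>0$ for $\theta\ne\bar\theta$, and $\mathrm E[\nabla\eta\nabla\eta^\top]$ is nonsingular at $\bar\theta$.*

*Form the cells from dyadic cubes of side $b_n\to0$ with $nb_n^k\to\infty$, and choose $h_r,\delta_r\to0$ satisfying (T1). Then*

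$$\sqrt n(\hat\theta^n-\bar\theta)\xrightarrow{\rm d}\mathcal N(0,\mathbf M_F^{-1}),\qquad\mathbf M_F=\mathrm E[I(X)\nabla\eta(\bar\theta,X)\nabla\eta(\bar\theta,X)^\top].$$

*Proof.* Let $L_i$ be the supremum of $\ell$ on the cube containing $X_i$, so that $L_i\le C\ell(X_i)$. The strong law and dominated convergence give, almost surely, (F), the moment bound in (R), and $\mathbf M_n\to\mathbf M_F$. The lower bound in (R) follows near $\bar\theta$ from (4) and nonsingularity. Away from $\bar\theta$ it follows from the uniform strong law. For every $x$, $m\le(2x/b_n+2)^k+\#\{i:|X_i|>x\}$, so $m/n\to0$ almost surely.

Let $g_{n,X}$ be the conditional expectation of $f_X$ given the cube containing $X$. The martingale convergence theorem for $L^1(\mathbb R)$-valued variables gives $\mathrm E\|f_X-g_{n,X}\|_1\to0$. In each cell,

$$\operatorname{Av}\|f_i-\bar f\|_1\le2\operatorname{Av}\|f_{X_i}-g_{n,X_i}\|_1 .$$

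By Cauchy–Schwarz, (H) holds in probability. Every subsequence therefore has a further subsequence along which all the assumptions hold almost surely. Apply Theorem 2 along it, conditionally on the design. ∎
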